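# An exact stability threshold and error floor for sparsified federated Douglas–Rachford splitting with error feedback

Claude

*Autonomous unpublished manuscript*

**Introduction:** EF-Feddr (Xue and Wang, 2026) compresses the reflected local models of federated Douglas–Rachford splitting and applies error feedback. Its guarantee covers top-$s$ sparsification only while the compressed vectors remain bounded. We study when this boundedness holds.

**Methods:** We consider $L$-smooth, $\mu$-strongly convex losses, a convex regularizer, exact proximal steps, and constant step size and relaxation. The clients share a deterministic *compensated* encoder, which sends $s$ of $d$ coordinates per round and controls its accumulated error. Top-$s$ with error feedback is one example.

**Results:** Let $\rho$ be the worst-case contraction factor of the local reflections. Under full participation, some encoder and relaxation keep the time-averaged squared iterates bounded on every problem if and only if $s/d>\rho^2$. We also obtain the minimax error floor of the splitting variable in closed form. When $s$ divides $d$, top-$s$ achieves the threshold and approaches the floor as the relaxation vanishes. If $s/d<\rho^2$, a single cone-constrained quadratic makes every compensated encoder diverge exponentially, for every relaxation in $(0,2)$. Divergence also occurs at every participation level once $\mu$ is small enough.

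**Discussion:** With full participation, the best step size and an arbitrary convex regularizer, fewer than a fraction $4\sqrt{\mu/L}$ of the coordinates can be omitted safely. For Lipschitz regularizers, a small relaxation restores stability under full participation.

**Keywords:** composite optimization, error feedback, federated learning, lower bounds, operator splitting, sparsification

## 1 Introduction

In federated learning (FL), $N$ clients and a server cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad f=\frac1N\sum_{i=1}^N f_i, \tag{1}$$

where $f_i$ is a smooth local loss and $g$ is a convex regularizer. Xue and Wang (2026) proposed EF-Feddr for this problem. Each active client performs a relaxed Douglas–Rachford (DR) step and compresses its reflected model with error feedback. The server averages the messages and applies the proximal map of $g$.

Their analysis assumes an absolute compressor, whose mean-square error is at most $\nu^2$ on every input. It leaves two questions open. First, the coefficient $M_4$ of $\nu^2/K$ in their Theorem 1 is proportional to the number of rounds $K$. The bound therefore contains an error floor, and its optimal size is unknown. Second, their experiments use top-$s$ sparsification, which is absolute only on bounded inputs. (We write $s$ for the sparsity because $k$ counts rounds.) The input is a model that depends on all earlier compression errors, so its boundedness needs proof.

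We answer both questions for sparse messages. Error feedback preserves the time average of a stream. A sparse stream with a dense average, however, must carry up to $d/s$ times the energy of that average. A nonlinear proximal map can turn this excess energy into a drift, which enlarges the next input. We determine exactly when the contraction of the local steps can overcome this effect.

The contributions are as follows. They concern smooth, strongly convex losses and the encoders of Definition 1.

- **A lower bound for all compensated encoders.** One explicit problem forces an error floor and, beyond a threshold, exponential divergence (Theorem 1). For every $s<d$, step size, relaxation in $(0,2)$ and participation level, EF-Feddr with top-$s$ can diverge even when started at the solution (Corollary 3).
- **A matching upper bound.** Under full participation, the stability threshold is exactly $s/d>\rho^2$, and the two bounds on the floor meet, including the constant (Theorem 2 and Corollary 1). The key step is that top-$s$ with error feedback amplifies energy by at most $\lceil d/s\rceil$ (Proposition 1).
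- **Lipschitz regularizers, including $g=0$ and the $\ell_1$ norm.** Under full participation, the critical relaxation has order $(s/d)/\sqrt{\kappa_\gamma}$, where $\kappa_\gamma$ is the condition number of the Moreau envelope. This holds for $s\le d/2$, $\kappa_\gamma\ge25$ and $1/L\le\gamma\le1/\sqrt{\mu L}$ (Theorem 3 and Corollary 2).

## 2 Related work

### 2.1 Operator splitting methods

FedSplit (Pathak and Wainwright, 2020) and FedDR (Tran-Dinh et al., 2021) apply Peaceman–Rachford and DR splitting to FL. Giselsson and Boyd (2017) found the tight contraction factor $\rho$ of the reflected proximal map. Takezawa et al. (2022) studied decentralized splitting with linear compressors.

### 2.2 Communication-efficient FL

Khaled and Richtárik (2019) and Chraibi et al. (2019) gave sufficient conditions for convergence with unbiased compression of the iterates. The closest earlier methods apply error feedback to the iterates of a splitting scheme. Eco-FedSplit (Khirirat et al., 2022) is analyzed for absolute compressors. Tudose et al. (2025) allow contractive compressors but assume that the local models are bounded. We make neither assumption, and we know of no earlier necessary condition for stability, or exact error floor, for such methods under sparsification.

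Our threshold resembles the data-rate and channel-quality conditions of networked control (Nair and Evans, 2004; Elia, 2005). There the plant is unstable without communication. Here the uncompressed iteration is a contraction, and the encoder creates the instability.

### 2.3 Error feedback

Error feedback (Seide et al., 2014) is usually applied to gradients, where it repairs biased compression (Stich et al., 2018; Karimireddy et al., 2019). Beznosikov et al. (2023) showed exponential divergence of distributed top-1 gradient descent *without* it. Berg Thomsen et al. (2026) gave tight rates for gradient error feedback and exhibited 2-cycles under heterogeneity. Gao et al. (2025) explained why its classical analysis breaks down in the presence of a proximal map. Our examples show exponential divergence *with* error feedback, already for one client.

Our upper bounds use virtual iterates as in Stich et al. (2018) and a small-gain argument (Zames, 1966). The potential in Proposition 1 is in the spirit of the rank-based analysis of greedy cup games (Dietz and Sleator, 1987).

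## 3 Sparsified FL with error feedback

### 3.1 Problem formulation

Throughout, $1\le s<d$, $\gamma>0$ and $0<\lambda<2$. Table 1 lists the main notation.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$. The function $g$ is proper, closed and convex.

Let $x^*$ minimize $F$, and set

$$y_i^*=x^*+\gamma\nabla f_i(x^*),\qquad v_i^*=x^*-\gamma\nabla f_i(x^*).$$

Bold letters denote $N$-tuples, with norm $\|\mathbf y\|^2=\frac1N\sum_i\|y_i\|^2$. Define

$$\rho=\max_{h\in\{\mu,L\}}\frac{|1-\gamma h|}{1+\gamma h},\qquad \zeta=\sqrt{1-\rho^2},\qquad 
\Phi(\omega)=\begin{cases}\dfrac{\omega}{\zeta-\rho\omega},&\rho\omega<\zeta,\\[1ex]+\infty,&\text{otherwise.}\end{cases}$$

Under Assumption 1, $2\operatorname{prox}_{\gamma f_i}-I$ is $\rho$-Lipschitz (Giselsson and Boyd, 2017).

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Total and sampled numbers of clients |
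| $d$, $s$ | Dimension and number of coordinates per message |
| $\gamma$, $\lambda$ | Step size and relaxation |
| $\kappa$, $\kappa_\gamma$ | $L/\mu$ and $\kappa(1+\gamma\mu)/(1+\gamma L)$ |
| $V$ | $\lVert\mathbf v^*\rVert$, the size of the uncompressed messages at the solution |
| $u$, $c_\perp$ | $(1,\dots,1)/\sqrt d$ and $c-\langle c,u\rangle u$ |

### 3.2 Error feedback

**Definition 1.** A *compensated $s$-sparse encoder* is a deterministic causal map from inputs $v^1,v^2,\ldots$ to messages $c^1,c^2,\ldots$ with two properties. Each $c^k$ has at most $s$ nonzero entries. There are also fixed numbers $b_j\ge0$, with $B=\sum_{j\ge0}b_j<\infty$, such that

$$e^k:=\sum_{j=1}^k(v^j-c^j)\quad\text{satisfies}\quad\|e^k\|\le\sum_{j=1}^k b_{k-j}\|v^j\|.$$

The encoder has *energy gain* $m\ge1$ if $\sum_{k\le K}\|c^k\|^2\le m\sum_{k\le K}\|v^k\|^2$ for every input stream and every $K$.

Young's convolution inequality gives

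$$\sum_{k\le K}\|e^k\|^r\le B^r\sum_{k\le K}\|v^k\|^r,\qquad r=1,2. \tag{2}$$

The *top-$s$ encoder* sends $c^k=\operatorname{Top}_s(v^k+e^{k-1})$, with $e^0=0$ and any fixed rule for ties.

**Proposition 1.**

(a) The top-$s$ encoder is compensated with $B\le2d/s$, and it has energy gain $\lceil d/s\rceil$.

(b) For every $s<d$, some compensated $s$-sparse encoder has $B=2d$ and energy gain $d/s$.

*Proof.* (a) Let $q=\sqrt{1-s/d}$. Since $\|e^k\|\le q(\|e^{k-1}\|+\|v^k\|)$, we may take $b_j=q^{j+1}$. Then $B=q/(1-q)\le2d/s$.

Put $m=\lceil d/s\rceil$. After appending coordinates that are always zero, we may assume $d=ms$. Sort the entries of a vector $p$ by increasing magnitude and divide them into $m$ groups of size $s$. Let $N_j(p)$ be the squared norm of group $j$, and define

$$\Psi(p)=\sum_{j=1}^m\frac{N_j(p)}j,\qquad \Psi_0(p)=\sum_{j=2}^m\frac{N_j(p)}{j-1}.$$

By rearrangement, $\Psi(p)$ is the minimum of $\sum_l p_l^2/a_l$ over all labelings $a$ that use each of $1,\dots,m$ exactly $s$ times.

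Label each coordinate by its group in $e=e^{k-1}$, and write $v=v^k$. The first group of $e$ is zero. For a coordinate $l$ in group $j\ge2$, Cauchy–Schwarz gives $(e_l+v_l)^2/j\le e_l^2/(j-1)+v_l^2$. Hence

$$\Psi(e^{k-1}+v^k)\le\Psi_0(e^{k-1})+\|v^k\|^2.$$

Top-$s$ sends group $m$ of $e^{k-1}+v^k$ and replaces it by zeros, so each remaining group moves up one rank. The left side therefore equals $\|c^k\|^2/m+\Psi_0(e^k)$. Summing over $k$ proves the gain bound.

(b) Divide time into blocks of $d$ rounds, and send zero during the first block. In each later block, let $\Sigma$ be the sum of the inputs of the preceding block. In round $j$ of the block, send $\Sigma/s$ restricted to coordinates $j,\dots,j+s-1$ modulo $d$.

Every coordinate is sent $s$ times. The block thus delivers $\Sigma$ exactly, with energy $\|\Sigma\|^2/s$. This is at most $d/s$ times the input energy of the preceding block. Finally, $\|e^k\|$ is at most the sum of the last $2d$ input norms. ∎

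### 3.3 EF-Feddr algorithm

Each client runs its own copy of a common encoder and advances it only when active.

**Algorithm 1.** Set $y_i^0=z_i^0=x^0$ and $e_i^0=0$. In round $k\ge0$, draw a uniform $n$-subset $S_k$ of the clients, independently of the past. Each $i\in S_k$ computes

$$y_i^{k+1}=y_i^k+\lambda(x^k-z_i^k),\qquad z_i^{k+1}=\operatorname{prox}_{\gamma f_i}(y_i^{k+1}),\qquad v_i^{k+1}=2z_i^{k+1}-y_i^{k+1}.$$

It encodes $v_i^{k+1}$ as $c_i^{k+1}$ and sets $e_i^{k+1}=e_i^k+v_i^{k+1}-c_i^{k+1}$. Inactive clients keep their state. The server sets

$$x^{k+1}=\operatorname{prox}_{\gamma g}\Big(\frac1n\sum_{i\in S_k}c_i^{k+1}\Big).$$

With the top-$s$ encoder, this is EF-Feddr with exact local steps.

A run is *stable* if $\sup_K\frac1K\sum_{k=1}^K\mathbb E\|x^k\|^2<\infty$. It *diverges exponentially* if $\limsup_k(\mathbb E\|x^k\|)^{1/k}>1$. Its *error floor* is

$$\mathcal E=\limsup_{K\to\infty}\Big(\frac1K\sum_{k=1}^K\mathbb E\|\mathbf y^k-\mathbf y^*\|^2\Big)^{1/2}.$$

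Xue and Wang measure progress by $\mathcal G_\gamma(x)=(x-x^+)/\gamma$, where $x^+=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$. We have

$$\frac{\|x-x^*\|}{\gamma+(1+\gamma L)/\mu}\le\|\mathcal G_\gamma(x)\|\le\Big(\frac2\gamma+L\Big)\|x-x^*\|. \tag{3}$$

The right inequality follows from nonexpansiveness. The left one follows from strong convexity and $\mathcal G_\gamma(x)-\nabla f(x)+\nabla f(x^+)\in\partial F(x^+)$. Stability is therefore equivalent to boundedness of the average that their theorem estimates.

## 4 Theoretical results

We begin with three lemmas. For $0<\theta<\pi/2$, let

$$\mathcal K_\theta=\{x:\|x_\perp\|\le\tan\theta\,\langle x,u\rangle\},$$

and let $P_\theta$ be the projection onto this cone.

**Lemma 1.** Every $c\in\mathbb R^d$ satisfies

$$\langle P_\theta c,u\rangle\ge\cos^2\theta\,\langle c,u\rangle+\sin\theta\cos\theta\,\|c_\perp\|. \tag{4}$$

If $c$ has at most $s$ nonzero entries, then

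$$\|c_\perp\|\ge\sqrt{d/s-1}\;|\langle c,u\rangle|. \tag{5}$$

*Proof.* Write $a=\langle c,u\rangle$ and $r=\|c_\perp\|$. If $c\in\mathcal K_\theta$, then (4) follows from $r\le a\tan\theta$. If $a\cos\theta+r\sin\theta\le0$, then $P_\theta c=0$ and (4) is immediate. Otherwise

$$P_\theta c=(a\cos\theta+r\sin\theta)(\cos\theta\,u+\sin\theta\,c_\perp/r),$$

and (4) is an equality. For (5), Cauchy–Schwarz on the support gives $a^2\le(s/d)(a^2+r^2)$. ∎

Define

$$\omega=\begin{cases}\sqrt{d/s-1},&n=N,\\ \sqrt{d/s-1}\,/(2n+1),&n<N.\end{cases} \tag{6}$$

**Lemma 2.** Let $c_1,\dots,c_N$ be $s$-sparse vectors, all equal if $n=N$. Their average $\bar c$ over a uniform $n$-subset satisfies $\mathbb E\|\bar c_\perp\|\ge\omega\,|\mathbb E\langle\bar c,u\rangle|$.

*Proof.* For $n=N$, use (5). For $n<N$, set $p_i=(c_i)_\perp$, $\bar p=\frac1N\sum_ip_i$ and $r=\mathbb E\|\bar c_\perp\|$. Jensen's inequality gives $\|\bar p\|\le r$.

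Swap a uniformly chosen member $i$ of the sample with a uniformly chosen nonmember $j$. The new sample is again uniform, and $(i,j)$ is a uniform pair of distinct indices. Thus $\mathbb E\|p_i-p_j\|\le2nr$, and

$$\frac1N\sum_i\|p_i\|\le\|\bar p\|+\frac1{N^2}\sum_{i,j}\|p_i-p_j\|\le(2n+1)r.$$

Now apply (5) to each $c_i$. ∎

Abel means allow us to average the recursion without knowing which coordinates are sent. For a random sequence $\xi$ and $t\in[1/2,1)$, write

$$[\xi]=(1-t)\sum_{k\ge0}t^k\,\mathbb E\xi^k.$$

In Lemma 3 and the lower-bound proofs, constants in $O(\cdot)$ may depend on everything except $t$.

**Lemma 3.**

(a) If $[\|\xi\|]<\infty$, shifting $\xi$ by a fixed number of steps changes $[\xi]$ by $O((1-t)(1+[\|\xi\|]))$.

(b) Let $\xi,\chi\ge0$. If $\sum_{k\le K}\mathbb E\xi^k\le\sum_{k\le K}\mathbb E\chi^k$ for all $K$, then $[\xi]\le[\chi]$. Also, $\limsup_{t\uparrow1}[\xi]\le\limsup_K\frac1K\sum_{k\le K}\mathbb E\xi^k$.

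(c) If $\xi,\chi\ge0$ and $\mathbb E\xi^{k+1}\le\alpha\,\mathbb E\xi^k+\mathbb E\chi^k$ with $0\le\alpha<1$, then $[\xi]=O(1+[\chi])$.

*Proof.* A shift by one step has mean $([\xi]-(1-t)\mathbb E\xi^0)/t$, which gives (a). Part (b) follows from $[\xi]=(1-t)^2\sum_Kt^K\sum_{k\le K}\mathbb E\xi^k$. For (c), sum the recursion and use (b). ∎

If a run does not diverge exponentially, then $M=1+[\|x\|]$ is finite for every $t<1$. We then write $\doteq$, $\preceq$ and $\succeq$ for equalities and inequalities that hold up to an **additive** error $O((1-t)M)$.

**Theorem 1 (lower bound).** Fix $\gamma,\mu,L,d,N$. There is a problem satisfying Assumption 1, with identical quadratic losses and $V=1$, that has the following properties. They hold for every $n\le N$, $s<d$, compensated $s$-sparse encoder, $\lambda\in(0,2)$ and $x^0$, with $\omega$ given by (6).

(a) We have $\mathcal E\ge\Phi(\omega)$. Averaging the server iterates does not remove the floor:

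$$\limsup_{K\to\infty}\Big\|\frac1K\sum_{k=1}^K\mathbb Ex^k-x^*\Big\|\ge\frac{\Phi(\omega)}{1+\gamma L}.$$

(b) If $\rho\omega>\zeta$, the run diverges exponentially. For $n=N$, this condition is $s/d<\rho^2$.

*Proof.* Let $h\in\{\mu,L\}$ attain the maximum defining $\rho$. Write $(1-\gamma h)/(1+\gamma h)=\beta\rho$ with $\beta\in\{-1,1\}$. Put $\sigma=1/(1+\gamma h)$, and choose $\theta$ with $\cos^2\theta=\sigma$. Then

$$2\sigma=1+\beta\rho,\qquad \sin\theta\cos\theta=\zeta/2,\qquad 2\sigma(1-\beta\rho)=\zeta^2.$$

With $\iota$ denoting the indicator function, take

$$f_i(x)=\frac h2\|x\|^2-\frac\beta\gamma\langle u,x\rangle,\qquad g(x)=\iota_{\mathcal K_\theta}(x)+\frac\beta\gamma\langle u,x\rangle. \tag{7}$$

Here $x^*=0$, $y_i^*=-\beta u$ and $v_i^*=\beta u$. The proximal maps are

$$\operatorname{prox}_{\gamma f_i}(y)=\sigma(y-y_i^*),\qquad \operatorname{prox}_{\gamma g}(c)=P_\theta(c-\beta u).$$

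Let $w_i^k=y_i^k-y_i^*$ and $p=n/N$. Then $z_i^k=\sigma w_i^k+\delta_i^k$, where $\delta_i^k$ is constant until the first activation of client $i$ and zero afterwards. In particular, $\sum_k\mathbb E\|\delta_i^k\|<\infty$.

If client $i$ were sampled in round $k$, it would compute

$$\tilde w_i^k=(1-\lambda\sigma)w_i^k+\lambda x^k-\lambda\delta_i^k,\qquad \tilde v_i^k=\beta u+\beta\rho\,\tilde w_i^k,$$

and a message $\tilde c_i^k$. These vectors are determined before $S_k$ is drawn. The clients are exchangeable, so we omit $i$ inside expectations. Assume for now that the run does not diverge exponentially.

*Step 1: all means are $O(M)$.* We have

$$\mathbb E\|w^{k+1}\|=(1-p)\mathbb E\|w^k\|+p\,\mathbb E\|\tilde w^k\|,\qquad |1-\lambda\sigma|<1.$$

By Lemma 3(c), the means of $\|w\|$, $\|\tilde w\|$ and $\|\tilde v\|$ are $O(M)$. Applying (2) along the activations of client $i$ gives, on every sample path,

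$$\sum_{k\le K}\mathbf 1_{i\in S_k}\|e_i^k\|\le B\sum_{k\le K}\mathbf 1_{i\in S_k}\|\tilde v_i^k\|.$$

Take expectations, cancel $p$, and use Lemma 3(b). This yields $[\|e\|]=O(M)$. Since $p\,\mathbb E\|\tilde v^k-\tilde c^k\|=\mathbb E\|e^{k+1}-e^k\|$, we also have $[\|\tilde c\|]=O(M)$.

*Step 2: balance equations.* The updates give

$$\mathbb E(w^{k+1}-w^k)=p\,\mathbb E(\tilde w^k-w^k)=p\lambda\,\mathbb E(x^k-\sigma w^k-\delta^k),$$

$$\mathbb E(e^{k+1}-e^k)=p\,\mathbb E(\tilde v^k-\tilde c^k).$$

Define

$$A=\langle[w],u\rangle,\qquad a=\langle[\tilde c],u\rangle,\qquad X=(1-t)\sum_{k\ge0}t^k\,\mathbb E\langle x^{k+1},u\rangle.$$

Lemma 3(a) gives

$$X\doteq\sigma A,\qquad a\doteq\beta+\beta\rho A. \tag{8}$$

Since $x^{k+1}\in\mathcal K_\theta$, we have $\|x^{k+1}\|\le\langle x^{k+1},u\rangle/\cos\theta$. Hence $X\ge0$ and $M=O(1+X)$.

*Step 3: the cone turns sparsity into drift.* Apply (4) to the server update, and apply Lemma 2 conditionally on the past. When $n=N$, all clients have the same history and send the same message, as that lemma requires. Using $|a|\ge\beta a$ and (8), we obtain

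$$X\ge\sigma(a-\beta)+\frac{\zeta\omega}2\,\beta a\doteq\beta\rho X+\frac{\zeta\omega}{2\sigma}(\sigma+\rho X).$$

Move $\beta\rho X$ to the left and multiply by $2\sigma/\zeta$. The result is

$$(\zeta-\rho\omega)X\ge\sigma\omega-O\big((1-t)(1+X)\big). \tag{9}$$

*Step 4: conclusions.* If $\rho\omega>\zeta$, then (9) is impossible for $t$ close to $1$, because $X\ge0$. This proves (b).

For (a), suppose that one of the two upper limits is finite. Then $M=O(1)$. For the server average, this follows from $x^k\in\mathcal K_\theta$. For $\mathcal E$, it follows from $p\lambda\,\mathbb E\|x^k-z^k\|=\mathbb E\|w^{k+1}-w^k\|$. Steps 1–3 therefore apply, with $X$ bounded.

Letting $t\uparrow1$ in (9) shows that $\rho\omega<\zeta$ and $\liminf X\ge\sigma\Phi(\omega)$. By (8), $\liminf A\ge\Phi(\omega)$. Lemma 3(b), Jensen's inequality and $\sigma\ge1/(1+\gamma L)$ give both claims. ∎

The same function $\Phi$ bounds the error from above, for arbitrary heterogeneous losses.

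**Theorem 2 (upper bound).** Let Assumption 1 hold and let $n=N$. Use a compensated encoder with constant $B$ and energy gain $m$, and put

$$\Omega=\sqrt{m-1}+2\lambda B/\zeta.$$

If $\rho\Omega<\zeta$, then for every $x^0$,

$$\mathcal E\le\Phi(\Omega)V,\qquad \limsup_{K\to\infty}\Big(\frac1K\sum_{k=1}^K\|x^k-x^*\|^2\Big)^{1/2}\le\Phi(\Omega)V.$$

If in addition $V=0$, both time-averaged squared errors are $O(1/K)$.

*Proof.* Let $J$ apply $\operatorname{prox}_{\gamma f_i}$ to block $i$, and put $R=2J-I$. Let $P\mathbf c$ consist of $N$ copies of $\operatorname{prox}_{\gamma g}(\frac1N\sum_ic_i)$. This is a proximal map on the product space, so $P$ and $Q=2P-I$ are nonexpansive. Optimality gives $R\mathbf y^*=\mathbf v^*$, $P\mathbf v^*=(x^*,\dots,x^*)$ and $Q\mathbf v^*=\mathbf y^*$.

With $\tau=\lambda/2$, the iteration for $k\ge1$ reads

$$\mathbf y^{k+1}=(1-\tau)\mathbf y^k+\tau(Q\mathbf c^k+\mathbf c^k-\mathbf v^k),\qquad \mathbf v^k=R\mathbf y^k.$$

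The virtual iterate $\mathbf w^k=\mathbf y^k-\mathbf y^*+\tau\mathbf e^{k-1}$ therefore satisfies

$$\mathbf w^{k+1}=(1-\tau)\mathbf w^k+\tau\big(Q\mathbf c^k-Q\mathbf v^*+\tau\mathbf e^{k-1}\big). \tag{10}$$

Write $|\boldsymbol\xi|_K^2=\frac1K\sum_{k=1}^K\|\boldsymbol\xi^k\|^2$, and set

$$Y=|\mathbf y-\mathbf y^*|_K,\qquad U=V+\rho Y,\qquad D=\|\mathbf y^1-\mathbf y^*\|.$$

Then $|\mathbf v|_K\le U$, and (2) gives $|\mathbf e|_K\le BU$. Apply convexity of the squared norm to (10) and sum over $k$ to get

$$|\mathbf w|_K\le D/\sqrt{\tau K}+|\mathbf c-\mathbf v^*|_K+\tau BU.$$

Since $Y\le|\mathbf w|_K+\tau BU$, it follows that

$$Y\le\eta+|\mathbf c-\mathbf v^*|_K,\qquad \eta:=D/\sqrt{\tau K}+\lambda BU. \tag{11}$$

Next use the identity

$$\|\mathbf c^k-\mathbf v^*\|^2=\|\mathbf v^k-\mathbf v^*\|^2+\|\mathbf c^k\|^2-\|\mathbf v^k\|^2+2\langle\mathbf e^k-\mathbf e^{k-1},\mathbf v^*\rangle.$$

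The last term telescopes, and $\|\mathbf e^K\|\le B\sqrt K\,U$. The energy gain and $V\le U$ now give

$$|\mathbf c-\mathbf v^*|_K^2\le\rho^2Y^2+\omega_K^2U^2,\qquad \omega_K^2:=m-1+2B/\sqrt K. \tag{12}$$

By (11), $Y^2-2\eta Y\le|\mathbf c-\mathbf v^*|_K^2$; this is trivial when $Y<\eta$. Thus $\zeta^2Y^2\le\omega_K^2U^2+2\eta Y$, which implies $\zeta Y\le\omega_KU+2\eta/\zeta$. With $\Omega_K=\omega_K+2\lambda B/\zeta$, we conclude that

$$(\zeta-\rho\Omega_K)\,Y\le\Omega_KV+\frac{2D}{\zeta\sqrt{\tau K}}. \tag{13}$$

Since $\Omega_K\to\Omega$, this proves the bound on $\mathcal E$.

For the server iterates, combine $\|x^k-x^*\|\le\|\mathbf c^k-\mathbf v^*\|$ with (12) and the identity $\Omega(1+\rho\Phi(\Omega))=\zeta\Phi(\Omega)$. The claim for $V=0$ follows from (12) and (13). ∎

**Corollary 1 (exact floor and threshold).** Fix $n=N$ and $\gamma,\mu,L,d,s$. Take the infimum over compensated $s$-sparse encoders and $\lambda\in(0,2)$. Take the supremum over initial points and problems satisfying Assumption 1 with $V=1$. Then

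$$\inf\sup\mathcal E=\begin{cases}\dfrac{\sqrt{d/s-1}}{\sqrt{1-\rho^2}-\rho\sqrt{d/s-1}},& s/d>\rho^2,\\[2ex]+\infty,&s/d\le\rho^2.\end{cases}$$

Some encoder and relaxation are stable on all problems satisfying Assumption 1 if and only if $s/d>\rho^2$. Some step size permits this if and only if

$$\frac sd>\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2. \tag{14}$$

If $s$ divides $d$, all these statements hold with the encoder fixed to top-$s$. For any $s$, top-$s$ is stable for small $\lambda$ whenever $\lceil d/s\rceil\rho^2<1$.

*Proof.* Theorem 1(a) gives the lower bound and necessity. For the converse, use Proposition 1 in Theorem 2 and let $\lambda\downarrow0$. Finally, $\rho$ is minimized at $\gamma=1/\sqrt{\mu L}$, where it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. ∎

Problem (7) uses a constraint. With a Lipschitz regularizer, a small relaxation restores stability, but the local proximal map can take over the role of the cone and limit how large $\lambda$ may be.

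**Theorem 3 (Lipschitz regularizers).** Let $n=N$, and let $g:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz.

(a) Under Assumption 1, a compensated encoder is stable whenever $\lambda\le1$ and $\sqrt2\,\lambda B\rho<\zeta$.

(b) Let $\mu<L$, and let $T\ge1$ be an integer with $Ts<d$. Put $\omega_T=\sqrt{d/(Ts)-1}$ and $\xi=\lambda T/(1+\gamma\mu)$. Suppose that

$$\frac{\omega_T\,\xi}{2+\xi}>\frac{2\sqrt{\kappa_\gamma}}{\kappa_\gamma-1}. \tag{15}$$

Then there are identical losses satisfying Assumption 1 on which every compensated $s$-sparse encoder diverges exponentially from every $x^0$.

*Proof.* The server's proximal map moves its argument by at most $\ell=\gamma G$. Thus $x^k=\frac1N\sum_ic_i^k-\nu^k$ with $\|\nu^k\|\le\ell$.

(a) Let $\Pi$ be the orthogonal projection onto tuples with equal blocks, and put

$$\mathcal T=J-\Pi R=\tfrac12\big(I-(2\Pi-I)R\big).$$

Let $\mathbf y^\circ$ be the point $\mathbf y^*$ of the problem with $g=0$, so that $\mathcal T\mathbf y^\circ=0$. Write $\mathbf d^k=\mathbf y^k-\mathbf y^\circ$ and $\mathbf t^k=\mathcal T\mathbf y^k$. Since $2\Pi-I$ is an isometry, $\|\mathbf d^k-2\mathbf t^k\|\le\rho\|\mathbf d^k\|$. Equivalently,

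$$\langle\mathbf t^k,\mathbf d^k\rangle\ge\|\mathbf t^k\|^2+\tfrac{\zeta^2}4\|\mathbf d^k\|^2.$$

The virtual iterate $\mathbf w^k=\mathbf d^k+\lambda\Pi\mathbf e^{k-1}$ obeys $\mathbf w^{k+1}=\mathbf w^k-\lambda\mathbf t^k-\lambda\boldsymbol\nu^k$. For $\lambda\le1$,

$$\begin{aligned}\|\mathbf w^k-\lambda\mathbf t^k\|^2&\le\|\mathbf w^k\|^2-\tfrac{\lambda\zeta^2}2\|\mathbf d^k\|^2-\lambda\|\mathbf t^k\|^2+2\lambda^2\|\mathbf t^k\|\|\mathbf e^{k-1}\|\\&\le\|\mathbf w^k\|^2-\tfrac{\lambda\zeta^2}2\|\mathbf d^k\|^2+\lambda^3\|\mathbf e^{k-1}\|^2.\end{aligned}$$

Also, $\|\mathbf w^k-\lambda\mathbf t^k\|\le\|\mathbf d^k\|+\lambda\|\mathbf e^{k-1}\|$. Put $Y=|\mathbf d|_K$ and $U=\|R\mathbf y^\circ\|+\rho Y$. Summing over $k$ and using (2) gives

$$\tfrac{\zeta^2}2Y^2\le\frac{\|\mathbf w^1\|^2}{\lambda K}+\lambda^2B^2U^2+2\ell(Y+\lambda BU)+\lambda\ell^2.$$

Because $\lambda^2B^2\rho^2<\zeta^2/2$, the quantity $Y$ is bounded uniformly in $K$. The same then holds for $|\mathbf v|_K$, $|\mathbf e|_K$ and $|\mathbf c|_K$, which proves stability.

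(b) Put $\sigma=1/(1+\gamma\mu)$, $\sigma'=1/(1+\gamma L)$ and $\Delta=\sigma-\sigma'$. Then $\Delta=(1-\sigma)(\kappa_\gamma-1)$. Choose $\theta\in(0,\pi/4)$ with $\tan2\theta=\omega_T\xi/(2+\xi)$. Condition (15) says that $\sec2\theta>(\kappa_\gamma+1)/(\kappa_\gamma-1)$, or equivalently

$$\varepsilon_0:=\tfrac\Delta2(\sec2\theta-1)-(1-\sigma)>0.$$

Set $C_0=\lambda T(1+\omega_T)/(2+\xi)$ and $b=1+(1+\Delta C_0)\ell$, and take

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal K_\theta)^2-\frac b\gamma\langle u,x\rangle.$$

All clients agree, so we omit $i$. Let $w=y+bu$, and let $P_\theta^\circ=I-P_\theta$ be the projection onto the polar cone. Moreau's orthogonal decomposition gives, for $k\ge1$,

$$z^k=\sigma P_\theta w^k+\sigma'P_\theta^\circ w^k,\qquad v^k=2z^k-w^k+bu,\qquad w^{k+1}=w^k+\lambda(c^k-\nu^k-z^k).$$

The map $w\mapsto z$ is $\sigma$-Lipschitz and preserves the line $\mathbb Ru$. Hence $\|z_\perp\|\le\sigma\|w_\perp\|$.

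Suppose that the run does not diverge exponentially, and start all Abel means at $k=1$. By orthogonality,

$$\|w^{k+1}\|\le\max\{|1-\lambda\sigma|,|1-\lambda\sigma'|\}\,\|w^k\|+\lambda\|x^k\|.$$

Lemma 3 and (2) show that the norms of $w,z,v,e,c$ all have means $O(M)$. Conversely, $\lambda x^k=w^{k+1}-w^k+\lambda z^k$ gives $M=O(1+[\|w\|])$. Define

$$A=\langle[w],u\rangle,\quad H=-\langle[P^\circ_\theta w],u\rangle\ge0,\quad r=[\|w_\perp\|],\quad a=\langle[c],u\rangle,$$

and $Z=\langle[z],u\rangle=\sigma A+\Delta H$. The updates of $w$ and $e$ give $|a-Z|\preceq\ell$ and $a\doteq2Z-A+b$. Consequently,

$$(1-\sigma)A\succeq\Delta H+b-\ell,\qquad a\succeq\sigma A-\ell. \tag{16}$$

The sum of $T$ consecutive messages is $Ts$-sparse, and

$$\lambda\sum_{j=0}^{T-1}c^{k+j}=w^{k+T}-w^k+\lambda\sum_{j=0}^{T-1}(z^{k+j}+\nu^{k+j}).$$

Apply (5) with sparsity $Ts$ and take means to get $\lambda T\omega_Ta\preceq(2+\xi)r+\lambda T\ell$. By (16), this implies $r\succeq A\tan2\theta-C_0\ell$. Inequality (4) then yields

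$$H\ge r\sin\theta\cos\theta-A\sin^2\theta\succeq\tfrac12(\sec2\theta-1)A-C_0\ell.$$

Substituting into (16) gives $1+\varepsilon_0A\preceq0$. But (16) also gives $0\le\Delta H\preceq(1-\sigma)A$. Hence each of $1$, $A$ and $H$ is $\preceq0$. The apertures of the two cones give

$$[\|w\|]\le\frac{A+H}{\cos\theta}+\frac H{\sin\theta}\preceq0.$$

Therefore $M=O((1-t)M)$, which is impossible for $t$ close to $1$. ∎

**Corollary 2 (critical relaxation).** Let $n=N$, $s\le d/2$ and $\kappa_\gamma\ge25$, and let $g$ be convex and Lipschitz.

(a) If $\lambda\ge30s/(d\sqrt{\kappa_\gamma})$, every compensated $s$-sparse encoder diverges exponentially on some losses satisfying Assumption 1.

(b) If $1/L\le\gamma\le1/\sqrt{\mu L}$ and $\lambda\le s/(3d\sqrt{\kappa_\gamma})$, top-$s$ is stable on all such losses.

*Proof.* (a) Take $T=\lfloor d/(2s)\rfloor\ge d/(4s)$, so that $\omega_T\ge1$. Since $\kappa_\gamma<(1+\gamma\mu)/(\gamma\mu)$, we have $1/(1+\gamma\mu)>24/25$. Thus $\xi>7.2/\sqrt{\kappa_\gamma}$, and

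$$\frac\xi{2+\xi}>\frac{7.2}{3.44\sqrt{\kappa_\gamma}}>\frac{25}{12\sqrt{\kappa_\gamma}}\ge\frac{2\sqrt{\kappa_\gamma}}{\kappa_\gamma-1}.$$

(b) In this range, $\zeta^2\kappa_\gamma=4\gamma L/((1+\gamma\mu)(1+\gamma L))\ge1$. Apply Theorem 3(a) with $B\le2d/s$. ∎

**Corollary 3 (the setting of EF-Feddr).** Fix any $L,\gamma>0$, $\lambda\in(0,2)$, $s<d$ and $n\le N$. There is a problem satisfying Assumptions 1 and 2 of Xue and Wang (2026) on which EF-Feddr with top-$s$, started at the minimizer, has

$$\limsup_{k\to\infty}\big(\mathbb E\|\mathcal G_\gamma(x^k)\|\big)^{1/k}>1.$$

If $n=N$, the regularizer can be any prescribed convex Lipschitz function, including zero.

*Proof.* As $\mu\downarrow0$, we have $\rho\to1$, $\zeta\to0$ and $\kappa_\gamma\to\infty$. Apply Theorem 1(b), or Theorem 3(b) with $T=1$, and then use (3). ∎

## 5 Examples

The examples in this section are analytical and use full participation.

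### 5.1 Size of the threshold

Condition (14) implies $1-s/d<4/\sqrt\kappa$. Table 2 shows how restrictive it is, even with optimal tuning.

**Table 2.** Condition numbers for which top-$s$ EF-Feddr can be tuned to be stable on all problems satisfying Assumption 1.

| $s/d$ | Necessary and sufficient condition |
|---|---|
| $1/2$ | $\kappa<17+12\sqrt2\approx33.97$ |
| $1/4$ | $\kappa<9$ |
| $1/100$ | $\kappa<121/81\approx1.49$ |

### 5.2 Comparison with direct compression

Let $\gamma L\le1$ and $\lambda\le1$, which covers the parameter range analyzed by Xue and Wang. On problem (7), switch off error feedback and send $\operatorname{Top}_s(v^k)$. Then $\|x^k\|\le\rho\|w^k\|+2$, and

$$\|w^{k+1}\|\le\Big(1-\frac{\lambda(1-\rho)}2\Big)\|w^k\|+2\lambda,\qquad k\ge1.$$

The iterates are bounded for every $s$. On this problem, error feedback is therefore the cause of the divergence.

### 5.3 Effect of the relaxation parameter

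For $g=0$, a relaxation small enough to guarantee stability can cost more communication than sparsification saves.

**Proposition 2.** Let $n=N$, $g=0$, $s\le d/2$, $\kappa\ge50$, $\gamma L\le1$ and $\lambda\le1$. Suppose that top-$s$ EF-Feddr is stable on all losses satisfying Assumption 1. Then for $f_i=\frac\mu2\|x\|^2$, $x^0=u$ and $k\ge1$,

$$\|x^k-x^*\|\ge\rho\sqrt{s/d}\,\Big(1-\frac{43s}{d\kappa^{3/2}}\Big)^{k-1}.$$

*Proof.* Since $\kappa_\gamma\ge\kappa/2$, Corollary 2(a) forces $\lambda<43s/(d\sqrt\kappa)$. Put $\sigma=1/(1+\gamma\mu)$, so that $1-\sigma\le1/\kappa$.

We have $v^k=\rho y^k$ and $y^{k+1}=(1-\lambda\sigma)y^k+\lambda c^k$. By induction, all these vectors and $e^k$ are coordinatewise nonnegative. The quantity $W^k=\langle y^k+\lambda e^{k-1},u\rangle$ has $W^1=1$ and

$$W^{k+1}=W^k-\lambda(1-\sigma)\langle y^k,u\rangle\ge(1-\lambda/\kappa)W^k.$$

Finally, $\|x^k\|\ge\sqrt{s/d}\,\|v^k+e^{k-1}\|\ge\rho\sqrt{s/d}\,W^k$. ∎

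As $\varepsilon\to0$, reaching distance $\varepsilon$ thus takes at least order $d\kappa^{3/2}\log(1/\varepsilon)$ transmitted coordinates per client. Uncompressed DR with $\gamma=1/L$ and $\lambda=1$ contracts by $\kappa/(\kappa+1)$ per round and needs only $O(d\kappa\log(1/\varepsilon))$.

## 6 Discussion

These are worst-case results. They do not contradict the experiments of Xue and Wang, and they do not concern compressors that are absolute on all of $\mathbb R^d$. They show that a guarantee for absolute compressors cannot be transferred to top-$s$ under the stated assumptions, because the required bound on the inputs can fail.

The exact threshold is proved for full participation. For partial participation we have only a lower bound, and we do not claim that the factor $2n+1$ is optimal. When $s$ does not divide $d$, the threshold is exact for the encoder class, while for top-$s$ itself a gap between $d/s$ and $\lceil d/s\rceil$ remains. Randomized encoders, client-specific encoders and time-varying parameters are not covered.

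The lower bounds use the fact that the server applies its proximal map to the current sparse messages alone. They do not apply when the server accumulates compressed differences, as in EF21 (Richtárik et al., 2021) and the variance-reduced method of Chraibi et al. (2019). Server memory is therefore a natural way around the threshold.

## 7 Conclusion

For smooth, strongly convex losses, arbitrary convex regularizers and full participation, compensated sparsification of the DR iterates can be made stable exactly when $s/d>\rho^2$. The minimax error floor of the splitting variable is then $\Phi(\sqrt{d/s-1})$ times the size of the messages at the solution. When $s$ divides $d$, top-$s$ with error feedback is optimal in both respects, so no other compensated sparse encoder improves EF-Feddr beyond these limits.
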